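# A Converse to Levit's Lower Bound for Convex Models in Non-Parametric Estimation

Claude

*Autonomous unpublished manuscript*

## Summary

Levit (1990) used exponential subfamilies to bound the amount by which the quadratic risk of the empirical mean of a function $\psi$ can be reduced uniformly over a model. We prove a converse for models on which the second moment of $\psi$ is bounded.

Let the model be convex, and either dominated or weakly compact with $\psi$ continuous. Then Levit's bound, optimized over all smooth one-parameter subfamilies, is attained up to a factor $O(\log^2 n)$. Under a quantile condition the factor is bounded, and it tends to 1 if, in addition, $n^2$ times the bound varies slowly. For bounded $\psi$ it is at most $e/(e-1)+o(1)$.

For continuous $\psi$ and any weakly compact model, convex or not, $n^2$ times the best reduction increases to $4\pi^2/L^2$. Here $L$ is the supremum of the lengths of the exponential families generated by $\psi$ within the model. We also find the exact second order constant for classes whose tails lie between two fixed multiples of a rapidly varying function, such as a Weibull tail.

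## 1. Introduction

By how much can the empirical estimator of $\int\psi\,dF$ be improved at all points of a model $V$ simultaneously? Theorem 3.1 of Levit (1990) shows that little can be gained when $V$ is approximately integrable, that is, when it contains an exponential family whose generating function is close to $\psi$. For several tail classes Levit matched the order of this bound by a truncated mean. His theorem does not say whether one-parameter subfamilies are, in general, the only obstacle to improvement.

We show that in convex models they are, within the factors and under the assumptions given in the Summary, provided that curved subfamilies are admitted. No assumption is made on the dimension, entropy or smoothness of the model. The proof converts an arbitrary prior with a small Bayes gain into a one-parameter subfamily made of predictive distributions.

The idea of a hardest one-dimensional subproblem goes back to Stein (1956). The closest general converses concern the minimax risk itself. Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) determine it up to constant factors for linear functionals on convex models, the last two papers by a minimax theorem, which we also use. Such results cannot detect a term of smaller order than the risk.

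Second order terms have been found in particular models: for a restricted normal mean by Levit (1980) and Bickel (1981), for Poisson means by Johnstone and MacGibbon (1992), for smooth distribution functions by Golubev and Levit (1996), and for randomized experiments by Sudijono, Dobriban and Tchetgen Tchetgen (2026). The cosine-squared prior and the role of the Dirichlet eigenvalue come from this line of work.

The bound along a curved subfamily is a form of the inequality of van Trees (1968); see Gill and Levit (1995) and, for a recent refinement, Young (2026). We claim no novelty for that direction, which is recalled in Section 2. The new results are Theorems 3.1 and 3.2 and their applications in Section 4.

## 2. Definitions and Preliminaries

Let $X_1,X_2,\dots$ be independent with a common distribution $F\in V$ on $(\mathcal X,\mathcal A)$, and write $F(f)=\int f\,dF$. We assume throughout that
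$$\sup_{F\in V}F(\psi^2)<\infty .$$
Put
$$\Psi(F)=F(\psi),\qquad M=\sup_V|\Psi|,\qquad \hat\Psi_n=\frac1n\sum_{i=1}^n\psi(X_i),$$
and let $R_n(\Psi_n,F)=E_F(\Psi_n-\Psi(F))^2$ be the risk of an estimator $\Psi_n$. We write $\psi^{[\nu]}=\max(-\nu,\min(\psi,\nu))$.

**Definition 1.** The *gain* on $V$ is
$$G_n=n^2\sup_{\Psi_n}\inf_{F\in V}\{R_n(\hat\Psi_n,F)-R_n(\Psi_n,F)\}\ge0 .$$

**Definition 2.** A *path* is a family $P_t=p_t\mu\in V$, with $t$ in a compact interval $I$, such that $p_t(x)$ is positive and continuously differentiable in $t$ and
$$\int\sup_t p_t(1+s_t^2+\psi^2)\,d\mu<\infty,\qquad s_t=\partial_t\log p_t .$$
Its *defect* is $v(t)=\operatorname{Var}_{P_t}(\psi-s_t)$.

An exponential family $P_t\propto e^{t\chi}F$ in $V$ is a path on each compact subinterval of the interior of its parameter interval. Its defect is $\operatorname{Var}_{P_t}(\psi-\chi)$.

Let $\phi(I)$ consist of the continuously differentiable probability densities $\lambda$ that vanish off $I$ and have $\mathcal I(\lambda)=\int\lambda'^2/\lambda<\infty$. For these, $\sqrt\lambda\in H^1(\mathbb R)$ and $\mathcal I(\lambda)=4\|(\sqrt\lambda)'\|_2^2$. The density
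$$\lambda(t)=T^{-1}\cos^2(\pi t/2T),\qquad |t|\le T, \tag{2.1}$$
has $\mathcal I(\lambda)=\pi^2/T^2$.

**Definition 3.** For real $m>0$, the *path bound* is
$$J_m=\inf\Big\{\mathcal I(\lambda)+m\int_Iv(t)\lambda(t)\,dt\Big\},$$
the infimum being over all paths in $V$ and all $\lambda\in\phi(I)$.

Constant paths show that $J_m<\infty$. Clearly $J_m$ is nondecreasing and $J_m/m$ is nonincreasing.

**Theorem 2.1.** *Take a path, a density $\lambda\in\phi(I)$ and a bounded measurable function $B$ on $I$. Put $\vartheta(t)=P_t(\psi)-B(t)$. Every estimator satisfies*
$$\int_I\{E_{P_t}(\hat\Psi_n-\vartheta)^2-E_{P_t}(\Psi_n-\vartheta)^2\}\lambda\,dt\le\int_I\Big\{\Big(\frac{\lambda'}{n\lambda}-B\Big)^2+\frac vn\Big\}\lambda\,dt .$$
*In particular, $G_n\le J_n$.*

*Proof.* Draw $t$ from $\lambda$ and $X=(X_1,\dots,X_n)$ from $P_t^n$. The left side is largest for the Bayes estimator, for which it equals $E(E[\hat\Psi_n-\vartheta\mid X])^2$. Integration by parts gives $E[\lambda'/\lambda+\sum s_t(X_i)\mid X]=0$. With $r_t=\psi-P_t(\psi)-s_t$, it follows that
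$$E[\hat\Psi_n-\vartheta\mid X]=E\Big[B-\frac{\lambda'}{n\lambda}+\frac1n\sum r_t(X_i)\,\Big|\,X\Big].$$
Apply Jensen's inequality, using $P_t(r_t)=0$ and $P_t(r_t^2)=v(t)$. ∎

Levit's inequalities (3.3) and (3.4) correspond to $v=0$. His (3.5) corresponds, after an integration by parts, to $B=0$ and a path $P_t\propto e^{t\chi}F$.

**Remark 2.1.** Curved paths are needed for a converse. The convex model of densities $(1+tx)/2$ on $[-1,1]$, $|t|\le1/2$, contains no nonconstant exponential family. For $\psi(x)=x$, constant paths give only $G_n=O(n)$. The given parametrization has $v(t)=O(t^2)$, so (2.1) with $T=n^{-1/4}/2$ gives $J_n=O(\sqrt n)$.

We shall use two assumptions.

**Assumption K** (compactness). $\mathcal X$ is Polish with its Borel sets, $\psi$ is continuous, and $V$ is weakly compact.

**Assumption C** (convexity). $V$ is convex, and either it is dominated by a $\sigma$-finite measure or Assumption K holds.

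A *prior* $\Pi$ means a Borel probability on $V$ under K, and a finitely supported one otherwise. Under C the mean of every prior belongs to $V$. For $F\sim\Pi$ put
$$U_n=\sum_{i=1}^n(\psi(X_i)-F(\psi)),\qquad \delta_n=E[U_n\mid X_1,\dots,X_n],\qquad D_n(\Pi)=E\delta_n^2 .$$
Given $F$, the increments of $U_n$ are independent and centered. Hence $\delta_n$ is a martingale, and $D_n(\Pi)$ is nondecreasing in $n$. Also
$$D_n(\Pi)^{1/2}=\sup\{E[gU_n]:\ g=g(X_1,\dots,X_n),\ Eg^2\le1\}, \tag{2.2}$$
and bounded $g$ suffice. The Bayes estimator is $\hat\Psi_n-\delta_n/n$, and it lowers the average risk of $\hat\Psi_n$ by $D_n(\Pi)/n^2$. This is the analogue of the identity of Brown (1971).

**Lemma 2.1.** *If $V$ is dominated or K holds, then $G_n=\inf_\Pi D_n(\Pi)$. Under K, $D_n$ is lower semicontinuous in $\Pi$.*

*Proof.* The inequality $G_n\le D_n(\Pi)$ is immediate. For the reverse we use the theorem of Fan (1953). It gives $\min_A\sup_Bf=\sup_B\min_Af$ when $A$ is compact and convex, $B$ is convex, and the real function $f$ is convex and lower semicontinuous on $A$ and concave on $B$. Consider
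$$f(\Pi,\Psi_n)=\int\{R_n(\hat\Psi_n,F)-R_n(\Psi_n,F)\}\,\Pi(dF),\qquad |\Psi_n|\le M .$$
Its supremum over $\Psi_n$ is $D_n(\Pi)/n^2$.

In the dominated case these estimators form a weak\* compact subset of $L^\infty$. The risk is weak\* lower semicontinuous, being the supremum of $E_F[2g(\Psi_n-\Psi(F))-g^2]$ over bounded $g$. Apply Fan's theorem to $-f$.

Under K, restrict to continuous estimators. By density in $L^2$ this does not change the supremum. On $V$, the function $\Psi$ is continuous by uniform integrability, and $F(\psi^2)$ is lower semicontinuous. Thus $f$ is lower semicontinuous on the compact set of priors, and both assertions follow. ∎

## 3. Convex and Compact Models: Converse Bounds

Define
$$\Lambda_n(\nu)=1+\log\Big(1+n\sup_VF(|\psi|>\nu)\Big),\qquad \nu_n=\min\Big\{\nu\ge M:\ \sup_VF(|\psi|>\nu)\le\frac1n\Big\}.$$
If $J_1=0$, then $G_n=J_n=0$ for every $n$. The following theorem covers the remaining case.

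**Theorem 3.1.** *Let Assumption C hold, and let $J_1>0$.*

*a) For every $\epsilon>0$ there is a constant $C$, depending on $\epsilon$ alone, such that for all $n\ge C$ and $\nu\ge M$,*
$$G_n\le J_n\le C\Lambda_n(\nu)^2G_n+\epsilon\nu^2 . \tag{3.1}$$
*In particular, $J_n=O(G_n\log^2n)$.*

*b) If $\nu_n^2=O(J_n)$, then $G_n\asymp J_n$.*

*c) If $\nu_n^2=O(J_n)$ and $J_{\gamma n}/J_n\to1$ for every $\gamma>0$, then $G_n\sim J_n$.*

*d) If $\psi$ is bounded, then $\liminf G_n/J_n\ge1-e^{-1}$.*

The proof rests on three lemmas. The first expresses the familiar loss of Fisher information under a reduction of the data, here rejection sampling. We write $D_n^f$ for $D_n$ with $f$ in place of $\psi$.

**Lemma 3.1.** *Let $\sup_VF(f^2)<\infty$, and let $w:\mathcal X\to[0,1]$ satisfy $F(w)\ge\eta>0$ on $V$. Let $\Pi^w$ be the law of $F^w=wF/F(w)$ for $F\sim\Pi$. Then*
$$D_K^f(\Pi^w)^{1/2}\le D_n^f(\Pi)^{1/2}+e_{n,K},$$
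*where $e_{n,K}\to0$ as $n\to\infty$ with $K$ fixed. If $\sup f-\inf f\le\omega$ and $1\le K\le n\eta$, one may take*
$$e_{n,K}=3\omega n\exp\{-(n\eta-K)^2/(4n\eta)\}. \tag{3.2}$$

*Proof.* Using independent uniform variables, accept each $X_i$ with probability $w(X_i)$. Let $Y=(Y_1,\dots,Y_K)$ be the first $K$ accepted observations, and let $\tau$ be the time of the last of them. Form $U_n$ and $\delta_n$ with $f$.

Given $F$, the vector $Y$ is a sample from $F^w$. It is independent of the number and the values of the rejected observations. With $q=F(w)$, we have $E_F\tau=K/q$, and the expected sum of $f$ over the rejections is $KF(f(1-w))/q$. Hence
$$E[U_\tau\mid F,Y]=\sum_{i=1}^K(f(Y_i)-F^w(f)).$$
For bounded $g=g(Y)$, optional stopping gives
$$E[gU_\tau;\tau\le n]=E[gU_n;\tau\le n]=E[g\delta_n;\tau\le n].$$
By (2.2), the inequality of the lemma holds with $e_{n,K}=\|U_\tau1_{\tau>n}\|_2$. This tends to zero because $U_\tau\in L^2$ by Wald's identity.

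In the bounded case $|U_\tau|\le\omega\tau$ and $E_F\tau^2\le2K^2/\eta^2\le2n^2$. Given $F$ and $\tau>n$, the variable $\tau-n$ is stochastically smaller than an unconditioned copy of $\tau$. So $E_F[\tau^2;\tau>n]\le9n^2P_F(\tau>n)$. Chernoff's bound $P_F(\tau>n)\le\exp\{-(n\eta-K)^2/(2n\eta)\}$ gives (3.2). ∎

The second lemma is the main step. It constructs paths from a prior.

**Lemma 3.2.** *Let C hold, let $\Pi$ be a prior, and let $\chi$ be measurable with $\sup\chi-\inf\chi\le\omega$. For $T>0$ put*
$$\eta=e^{-T\omega},\qquad \Delta^2=\int F((\psi-\chi)^2)\,\Pi(dF).$$
*Then, for $m\ge1$ and integers $1\le K\le n\eta$,*
$$\sqrt{J_m}\le\frac\pi T+\frac{\sqrt{D_n(\Pi)}+\sqrt n\,\Delta+e_{n,K}}{(1-e^{-K\eta/m})^{1/2}}+\frac{\sqrt m\,\Delta}{\eta}, \tag{3.3}$$
*with $e_{n,K}$ given by (3.2).*

*Proof.* **Tilted samples.** For $|t|\le T$ put $Z_F(t)=F(e^{-t\chi})$ and $F^t=e^{-t\chi}F/Z_F(t)$. Let $\mathbb E_t$ refer to the experiment in which $F\sim\Pi$ and $Y_1,Y_2,\dots$ are drawn from $F^t$. For $y=(Y_1,\dots,Y_k)$ define
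$$\delta_k(t,y)=\mathbb E_t\Big[\sum_{i\le k}(\chi(Y_i)-F^t(\chi))\,\Big|\,y\Big].$$
For each $t$ this is a martingale in $k$, with $\delta_0=0$.

Conditional expectation is a contraction, so $D_n^\chi(\Pi)^{1/2}\le D_n(\Pi)^{1/2}+\sqrt n\Delta$. Lemma 3.1 with $w=e^{-t\chi}/\sup e^{-t\chi}\ge\eta$ therefore gives
$$(\mathbb E_t\delta_K^2)^{1/2}\le\sqrt{D_n(\Pi)}+\sqrt n\,\Delta+e_{n,K}. \tag{3.4}$$

Let $\Pi_y$ be the posterior law of $F$ when $t=0$. The law of $y$ at $t$ has, with respect to its law at $0$, the positive density
$$q_k(t,y)=e^{-t\sum\chi(y_i)}\int Z_F(t)^{-k}\,\Pi_y(dF).$$
Since $\partial_t\log Z_F(t)=-F^t(\chi)$, differentiation gives
$$\partial_t\log q_k(t,y)=-\delta_k(t,y). \tag{3.5}$$

**The paths.** Keep $y$ fixed and define
$$P_{t,y}=\frac{\int F\,Z_F(t)^{-k-1}\,\Pi_y(dF)}{\int Z_F(t)^{-k-1}\,\Pi_y(dF)} .$$
By convexity, $P_{t,y}\in V$. For almost every $y$, Bayes' formula reads $F(dx)\Pi_y(dF)=\Pi_{(y,x)}(dF)P_{0,y}(dx)$. Consequently
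$$P_{t,y}(dx)=c(t,y)\,e^{t\chi(x)}q_{k+1}(t,(y,x))\,P_{0,y}(dx), \tag{3.6}$$
where $c(t,y)$ is a normalizing constant. The density in (3.6) is positive, bounded and smooth in $t$, with a bounded logarithmic derivative. So $t\mapsto P_{t,y}$ is a path. By (3.5), its score satisfies
$$\chi(x)-s_{t,y}(x)=\delta_{k+1}(t,(y,x))+\text{a term not depending on }x .$$

Let $Q_{t,y}$ be the conditional law of $Y_{k+1}$ given $y$ in the experiment $\mathbb E_t$. Formula (3.6) says that $P_{t,y}\propto e^{t\chi}Q_{t,y}$. Hence $P_{t,y}\le\eta^{-1}Q_{t,y}$, and likewise $F^t\le\eta^{-1}F$. These bounds and the martingale property give
$$\mathbb E_t\operatorname{Var}_{P_{t,y}}(\chi-s_{t,y})\le\eta^{-1}\mathbb E_t(\delta_{k+1}-\delta_k)^2=\eta^{-1}(\mathbb E_t\delta_{k+1}^2-\mathbb E_t\delta_k^2), \tag{3.7}$$
$$\mathbb E_t\operatorname{Var}_{P_{t,y}}(\psi-\chi)\le\eta^{-2}\Delta^2 . \tag{3.8}$$

**Averaging.** Put $\beta=1-\eta/m\in[0,1)$. Choose $k\in\{0,\dots,K-1\}$ with probabilities $(1-\beta)\beta^{K-1-k}/(1-\beta^K)$. Independently draw $t$ from the density (2.1). Then draw $y$ in the experiment $\mathbb E_t$, and write $\mathbb E$ for the joint expectation.

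Given $(k,y)$, the density of $t$ is proportional to $\lambda(t)q_k(t,y)$. It belongs to $\phi([-T,T])$, and its logarithmic derivative is $\lambda'/\lambda-\delta_k$. Use this density and the path $P_{t,y}$ in Definition 3, and average over $(k,y)$:
$$J_m\le\mathbb E\big[(\lambda'/\lambda-\delta_k)^2+m\operatorname{Var}_{P_{t,y}}(\psi-s_{t,y})\big].$$
By Minkowski's inequality and (3.8),
$$\sqrt{J_m}\le\frac\pi T+\Big(\mathbb E\big[\delta_k^2+m\operatorname{Var}_{P_{t,y}}(\chi-s_{t,y})\big]\Big)^{1/2}+\frac{\sqrt m\Delta}\eta .$$
Let $d_k=\int\lambda(t)\,\mathbb E_t\delta_k^2\,dt$. By (3.7), the remaining expectation is at most
$$\frac1{1-\beta^K}\sum_{k=0}^{K-1}\beta^{K-1-k}(d_{k+1}-\beta d_k)=\frac{d_K}{1-\beta^K}.$$
Now use (3.4) and $\beta^K\le e^{-K\eta/m}$. ∎

The third lemma controls the cost of truncation. It shows that a prior with a small gain rarely produces large observations. Put $W_n=\max_{i\le n}|\psi(X_i)|$.

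**Lemma 3.3.** *For every prior $\Pi$ and every $\nu\ge M$,*
$$E(W_n-\nu)_+^2\le8\Lambda_n(\nu)^2D_n(\Pi).$$

*Proof.* Let $N_u=\#\{i\le n:\psi(X_i)>u\}$ and $S(j)=\sum_{i=1}^j1/i$, with $S(0)=0$. Put
$$R=\big(\max_{i\le n}\psi(X_i)-\nu\big)_+,\qquad g=\int_\nu^\infty S(N_u)\,du\le S(N_\nu)R .$$
Fix $F$ and $u>\nu$ with $p=F(\psi>u)>0$. If $N'$ is binomial $(n-1,p)$, then $E(N'+1)^{-1}=P_F(N_u\ge1)/(np)$. Therefore
$$E_F[S(N_u)U_n]=nF\big((\psi-\Psi(F))1_{\psi>u}\big)\,E\frac1{N'+1}\ge(u-\nu)P_F(N_u\ge1).$$
Integration over $u$ yields $E_F[gU_n]\ge\frac12E_FR^2$.

Conditioning on the first index at which $\psi(X_i)>u$ shows that
$$E_F[N_\nu\mid N_u\ge1]\le1+nF(\psi>\nu).$$
We have $S(j)\le1+\log j$ for $j\ge1$, and $(1+\log z)^2$ is increasing and concave for $z\ge1$. So $E_F[S(N_\nu)^2\mid N_u\ge1]\le\Lambda_n(\nu)^2$, and
$$E_Fg^2\le\int_\nu^\infty2(u-\nu)E_F[S(N_\nu)^2;N_u\ge1]\,du\le\Lambda_n(\nu)^2E_FR^2 .$$
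Average over $\Pi$ and apply (2.2). Since $ER^2<\infty$, we get $ER^2\le4\Lambda_n(\nu)^2D_n(\Pi)$. Add the same inequality for $-\psi$. ∎

*Proof of Theorem 3.1.* a) Let $n\ge4$ and $k=\lfloor n/2\rfloor$. Take $D>G_n$ and, by Lemma 2.1, a prior with $D_n(\Pi)\le D$. Put
$$\Gamma=\Lambda_n(\nu)\sqrt D,\qquad \rho=2\nu+8\Gamma,\qquad \mathcal E=\{W_k\le\rho\}.$$
Off $\mathcal E$ we have $W_k\le2(W_k-\nu)$. Lemma 3.3 thus gives $E[W_k^2;\mathcal E^c]\le32\Gamma^2$, and so $P(\mathcal E)\ge1/2$.

Write $p=F(|\psi|>\rho)$ and $\xi=F(\psi^21_{|\psi|>\rho})$. The samples with exactly one or exactly two exceedances of $\rho$ show that
$$\int\Big\{k\xi(1-p)^{k-1}+\binom k2p\xi(1-p)^{k-2}\Big\}\,d\Pi\le32\Gamma^2 . \tag{3.9}$$
Let $\Pi'$ be the law of $F$ given $\mathcal E$. Thus $d\Pi'=\alpha\,d\Pi/P(\mathcal E)$, where $\alpha=(1-p)^k$. For the prior $\Pi'$ and $\chi=\psi^{[\rho]}$, (3.9) gives $k\Delta^2\le64\Gamma^2$.

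To bound $D_k(\Pi')$, put
$$\dot\alpha=E_F[1_{\mathcal E}U_k]=-k(1-p)^{k-1}F\big((\psi-\Psi(F))1_{|\psi|>\rho}\big).$$
The last factor is at most $\sqrt{p\xi}+Mp\le2\sqrt{p\xi}$ in absolute value. Since $k^2\le4\binom k2$, (3.9) gives $\int\dot\alpha^2/\alpha\,d\Pi\le512\Gamma^2$, with $0/0=0$. For bounded $g$ on $\mathcal X^k$,
$$E_F[1_{\mathcal E}\,g(X_{k+1},\dots,X_{2k})U_{2k}]=\alpha E_F[gU_k]+\dot\alpha E_Fg .$$
Integrate over $\Pi$. By (2.2), the bound $D_{2k}(\Pi)\le D$ and the Cauchy–Schwarz inequality,
$$\int\alpha E_F[gU_k]\,d\Pi\le(\sqrt D+\sqrt{512}\,\Gamma)\Big(\int\alpha E_Fg^2\,d\Pi\Big)^{1/2}.$$
Hence $D_k(\Pi')^{1/2}\le34\Gamma$.

Fix $A\ge1$. Apply Lemma 3.2 to $\Pi'$ at sample size $k$, with
$$m=n,\quad \omega=2\rho,\quad T=A/\rho,\quad \eta=e^{-2A},\quad K=\lfloor k\eta/2\rfloor .$$
As $n\to\infty$, $K\eta/n\to\eta^2/4$ and $e_{k,K}/\rho\to0$, at rates depending only on $A$. So for $n\ge n_0(A)$,
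$$\sqrt{J_n}\le4\rho/A+C_A\Gamma\le8\nu/A+C_A'\Gamma ,$$
with constants depending only on $A$. Square this inequality, choose $A$ with $128/A^2\le\epsilon$, and let $D\downarrow G_n$. This proves (3.1). For the last assertion of a), take $\nu=M$ and $\epsilon M^2\le J_1/2$.

b) Take $\nu=\nu_n$ in (3.1). Then $\Lambda_n(\nu)\le1+\log2$, and a small fixed $\epsilon$ gives $\epsilon\nu_n^2\le J_n/2$.

c) Suppose $\nu_n\le B\sqrt{J_n}$. Choose priors with $D_n(\Pi_n)\le G_n+J_n/n\le2J_n$, and take $\chi=\psi^{[\nu_n]}$. The samples with exactly one exceedance of $\nu_n$ give
$$E(W_n-\nu_n)_+^2\ge n(1-1/n)^{n-1}\Delta^2 .$$
By Lemma 3.3, $n\Delta^2\le C_0J_n$ with an absolute constant $C_0$.

Fix $A>0$ and $\gamma\in(0,1)$. Apply Lemma 3.2 at sample size $\lfloor\gamma n\rfloor$, with
$$m=\gamma^2n,\quad\omega=2B\sqrt{J_n},\quad T=A/\sqrt{J_n},\quad\eta=e^{-2AB},\quad K=\lfloor\gamma n\eta/2\rfloor .$$
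Divide by $\sqrt{J_n}$. Since $D_{\lfloor\gamma n\rfloor}\le D_n$ and $J_m/J_n\to1$, we obtain
$$1\le\frac\pi A+\frac{\liminf\sqrt{G_n/J_n}+\sqrt{C_0\gamma}}{(1-e^{-\eta^2/(2\gamma)})^{1/2}}+\frac{\gamma\sqrt{C_0}}\eta .$$
Let $\gamma\to0$, and then $A\to\infty$.

d) If $J_n$ is bounded, it has a positive limit and c) applies. Otherwise $J_n\to\infty$. Apply Lemma 3.2 with $\chi=\psi$, fixed $\omega,T>0$, $m=n$ and $K=\lfloor n\eta^2\rfloor$, and take the infimum over priors. Here $\Delta=0$ and $e_{n,K}\to0$, so $\liminf G_n/J_n\ge1-e^{-\eta^3}$. Let $T\to0$. ∎

**Remark 3.1.** Convexity cannot simply be dropped. For Bernoulli laws with a rational parameter in $[1/3,2/3]$ and $\psi(x)=x$, all paths are constant, so $J_n\asymp n$. By continuity of the risk, $G_n$ is the same as for the whole interval, and is therefore bounded.

The limit of $G_n$, however, can be found without convexity. Let $L\in[0,\infty]$ be the supremum of those $\ell\ge0$ for which $V$ contains a family
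$$e^{t\psi}F/F(e^{t\psi}),\qquad0\le t\le\ell .$$

**Theorem 3.2.** *Under Assumption K, the sequence $G_n$ is nondecreasing and*
$$\lim_{n\to\infty}G_n=4\pi^2/L^2 ,$$
*where $1/0=\infty$ and $1/\infty=0$. In particular, the best uniform improvement of $\hat\Psi_n$ has exact order $n^{-2}$ if and only if $0<L<\infty$.*

*Proof.* Monotonicity follows from Lemma 2.1; call the limit $\kappa$. Theorem 2.1 with $v=0$ and the density (2.1) gives $\kappa\le4\pi^2/L^2$. It remains to show that $L\ge\ell$ whenever $\ell>0$ and $\kappa<4\pi^2/\ell^2$. Given such an $\ell$, choose $T$ with $\kappa+\pi^2/T^2<4\pi^2/\ell^2$.

By Lemma 2.1, the sets $\{\Pi:D_n(\Pi)\le\kappa\}$ are nonempty, compact and nested. So some prior satisfies $D_n(\Pi)\le\kappa$ for all $n$. Let $w_j=\min(1,(j-|\psi|)_+)$, with $j$ so large that $F(w_j)\ge1/2$ on $V$. Put
$$F^t=\frac{e^{-t\psi}w_jF}{F(e^{-t\psi}w_j)},\qquad |t|\le T .$$
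Draw $F$ from $\Pi$ and $t$ from (2.1) independently, and then draw $Y_1,Y_2,\dots$ from $Q=F^t$.

The calculation (3.5) did not use convexity. It applies here with $F^0$ in place of $F$ and $\chi=\psi^{[j]}$. Lemma 3.1 with $f=\psi$, $w=w_je^{-t\psi-Tj}$ and $n\to\infty$ gives $\mathbb E_t\delta_k^2\le\kappa$ for all $k$ and $t$. Since $\mathbb E_t\delta_k=0$, the conditional density $\lambda_k$ of $t$ given $Y_1,\dots,Y_k$ satisfies
$$\mathbb E\,\mathcal I(\lambda_k)=\mathbb E(\lambda'/\lambda-\delta_k)^2\le\pi^2/T^2+\kappa .$$

By Fatou's lemma, $\liminf\mathcal I(\lambda_k)<4\pi^2/\ell^2$ with positive probability. On that event, a subsequence of $\sqrt{\lambda_k}$ converges uniformly, and weakly in $H_0^1(-T,T)$, to a function $\varphi$ with $\|\varphi\|_2=1$ and $\|\varphi'\|_2<\pi/\ell$. Wirtinger's inequality, applied on each component of $\{\varphi>0\}$, shows that some component is longer than $\ell$.

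By martingale convergence, $\varphi^2$ is almost surely the density of $t$ given the whole sequence $(Y_i)$. That sequence determines $Q$ almost surely. Hence this conditional law is carried by
$$\{t\in[-T,T]:F^t=Q\text{ for some }F\in V\}.$$
This set is closed, because $V$ is compact and $(t,F)\mapsto F^t$ is continuous. For some $Q$ it therefore contains an interval of length $\ell$. We obtain $F_{j,s}\in V$ and constants $c_{j,s}$ with
$$w_jF_{j,s}=c_{j,s}e^{s\psi}w_jF_{j,0},\qquad0\le s\le\ell .$$

Let $j\to\infty$ along a subsequence on which $F_{j,0}\to F_0\in V$. For fixed $s$, pass to a further subsequence on which $F_{j,s}\to F_s\in V$. For bounded continuous $h$ and $j\ge i+1$,
$$F_{j,s}(hw_i)=c_{j,s}F_{j,0}(hw_ie^{s\psi}).$$
Taking $h=1$ and $i$ large shows that $c_{j,s}$ has a finite limit $c_s$. Then $w_iF_s=c_se^{s\psi}w_iF_0$ for every $i$, so $F_s=c_se^{s\psi}F_0$. This holds for each $s\in[0,\ell]$, and hence $L\ge\ell$. ∎

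## 4. Converse Bounds: Some Applications

In the examples $\mathcal X=\mathbb R$ and $\psi(x)=x$. We write $\overline F(x)=F(|X|>x)$.

**Example 1.** Given $A,\sigma>0$, let
$$V=\{F:\ |E_FX|\le A,\ \operatorname{Var}_FX\ge\sigma^2,\ E_F|X|^3\le B\},$$
where $B$ is at least the third absolute moment of $N(A,\sigma^2)$. This set is weakly compact. Along a family $e^{tx}F/F(e^{tx})$ the derivative of the mean is the variance, so $L\le2A/\sigma^2$. The normal family gives equality. By Theorem 3.2,
$$G_n\uparrow\pi^2\sigma^4/A^2 .$$
Thus the improvement found by Levit (1980) and Bickel (1981) for a bounded normal mean is available uniformly over this non-parametric class.

The remaining examples concern the tail restriction
$$aH(x)\le\overline F(x)\le bH(x),\qquad x\ge x_0 . \tag{4.1}$$
Here $0<a<b$ and $x_0>0$ are fixed. The function $H$ is continuous and strictly decreasing to zero, with $\int_{x_0}^\infty xH(x)\,dx<\infty$. For large $m$ define $h_m$ by $H(h_m)=1/m$. Under (4.1), $\nu_n\le h_{bn}$ for large $n$. Levit's Examples 1–3 have this form, except that he lets the constants depend on $F$.

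**Example 2.** Suppose that $H(2x)\ge cH(x)$ for some $c>0$, as in Levit's Examples 2 and 3. Let $V$ be any model satisfying C and (4.1). It may carry further convex constraints, for instance on shape, symmetry or smoothness.

For $\nu=h_{bn}$ we have $P_F(W_n>2\nu)\ge1-e^{-ac/b}$ on $V$. Lemmas 2.1 and 3.3 give $\nu_n^2=O(G_n)$. By Theorem 3.1 b), $G_n\asymp J_n$ for every such model.

To evaluate $J_m$ with its constant we use the following lemma.

**Lemma 4.1.** *Suppose that $\int v\,dt\ge\alpha>0$ for every path in $V$ on an interval of length $\ell$. For an integer $q\ge1$ put $\ell'=(1+1/q)\ell$. Then*
$$\frac1{J_m}\le\frac{\ell'^2}{4\pi^2}+\frac{q\ell'}{m\alpha}.$$

*Proof.* Take a path on $I$ and $\lambda\in\phi(I)$, and put $\varphi=\sqrt\lambda$. Divide $\mathbb R$ into closed cells of length $\ell/q$. Mark a cell if it is not contained in $I$, or if the integral of $v$ over it is at least $\alpha/q$. Among any $q$ consecutive cells, one is marked.

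In each marked cell choose a point $t_i$ minimizing $\varphi$. Consecutive points are at most $\ell'$ apart, and $\sum\varphi(t_i)^2\le(q/\alpha)\int v\lambda$. Let $\bar\varphi$ interpolate $\varphi$ linearly between these points. Then $\|\bar\varphi\|_2^2\le\ell'\sum\varphi(t_i)^2$. Wirtinger's inequality on each gap gives $\|\varphi-\bar\varphi\|_2\le(\ell'/\pi)\|\varphi'\|_2$. Therefore
$$1\le\frac{\ell'}{2\pi}\,\mathcal I(\lambda)^{1/2}+\Big(\frac{q\ell'}{m\alpha}\Big)^{1/2}\Big(m\int v\lambda\Big)^{1/2}.$$
The Cauchy–Schwarz inequality completes the proof. ∎

**Example 3.** Let $H$ be rapidly varying, that is, $H(cx)/H(x)\to0$ for each $c>1$. Let $F_*$ satisfy (4.1) with constants $a_*>a$ and $b_*<b$ in place of $a$ and $b$. For $d>0$ consider the vicinity
$$V=\Big\{F:\ F\text{ satisfies (4.1)},\ \sup_A|F(A)-F_*(A)|\le d\Big\}.$$

**Proposition 4.1.** *For every such $F_*$ and $d$,*
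$$G_n\sim\frac{\pi^2h_n^2}{\operatorname{arccosh}^2(b/a)} .$$
*In particular, for $H(x)=x^\mu e^{-\beta x^\alpha}$ with $\alpha,\beta>0$,*
$$\inf_{\Psi_n}\sup_{F\in V}\Big\{R_n(\Psi_n,F)-\frac{\operatorname{Var}_FX}n\Big\}\sim-\frac{\pi^2}{\operatorname{arccosh}^2(b/a)}\cdot\frac{(\beta^{-1}\log n)^{2/\alpha}}{n^2}.$$

Levit's Proposition 4.1 gives the order $(\log n)^{2/\alpha}/n^2$ for these tails, without matching constants.

*Proof.* The set $V$ is convex and tight. It is weakly closed because $H$ is continuous and the distance in variation is lower semicontinuous. So C holds.

Rapid variation implies $h_{\gamma m}/h_m\to1$ for every $\gamma>0$. It also gives $H(cx)\le16c^{-4}H(x)$ for large $x$ and all $c\ge1$. By dominated convergence,
$$\int_x^\infty(u-x)^jH(u)\,du=o(x^{j+1}H(x)),\qquad j=0,1 . \tag{4.2}$$
Put $c_*=\operatorname{arccosh}(b/a)$. By Theorem 3.1 c), it suffices to prove that $J_m\sim\pi^2h_m^2/c_*^2$.

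**Upper bound.** Fix $0<c<c_*$ and $a'\in(a,a_*]$ with $a'\cosh c<b$. Choose $x_1>x_0$ with $bH(x_1)<d/2$. Let $F_0$ agree with $F_*$ on $(-x_1,x_1)$, be symmetric outside that interval, and satisfy $\overline F_0=a'H$ on $[x_1,\infty)$. The remaining mass is placed at $\pm x_1$. Then $F_0$ is within distance $d/2$ of $F_*$.

Take $\chi=\psi^{[h_m]}$ and $P_t=e^{t\chi}F_0/Z(t)$ for $|t|\le c/h_m$. By dominated convergence, $Z(t)\to1$ and $P_t\to F_0$ in variation, uniformly in $t$, as $m\to\infty$. For $x\ge x_1$, symmetry gives
$$a'H(x)\le Z(t)\overline P_t(x)\le a'H(x)\cosh c .$$
On $[x_0,x_1)$ the restriction (4.1) holds for large $m$ because $a<a_*$ and $b_*<b$. So the path lies in $V$ for large $m$.

By (4.2), its defect is $o(h_m^2/m)$ uniformly in $t$. The density (2.1) now gives $J_m\le(\pi^2/c^2+o(1))h_m^2$. Let $c\uparrow c_*$.

**Lower bound.** Fix $\ell_0>2c_*$. We claim that there is $c_0>0$ such that, for all large $x$, every path on an interval of length $\ell_0/x$ satisfies
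$$\int v\,dt\ge c_0xH(x). \tag{4.3}$$
Otherwise there are paths on $[0,\ell_0/x]$, along a sequence $x\to\infty$, with $\int v\,dt=o(xH(x))$. Put
$$u_\pm(z)=P_{z/x}(\pm X>x)/H(x),\qquad0\le z\le\ell_0 .$$
Write $s_t=X-\Psi(P_t)-r_t$, so that $P_t(r_t^2)=v(t)$. By (4.1), (4.2) and the Cauchy–Schwarz inequality,
$$\big|\partial_tP_t(\pm X>x)\mp xP_t(\pm X>x)\big|\le o(xH(x))+\sqrt{bH(x)v(t)},$$
where the first term is uniform over $V$. Hence $\int_0^{\ell_0}|u_\pm'\mp u_\pm|\,dz\to0$.

Along a subsequence, $u_++u_-$ therefore converges uniformly to a function $f(z)=c_+e^z+c_-e^{-z}$ with $a\le f\le b$ on $[0,\ell_0]$. Let $z_0$ minimize $f$ on this interval. Since $f''=f$ and $f'(z_0)(z-z_0)\ge0$ there, we have $f(z)\ge a\cosh(z-z_0)$. This forces $\ell_0\le2c_*$, a contradiction. So (4.3) holds.

Now take $x=\gamma h_m$ with $0<\gamma<1$, so that $mH(x)\to\infty$. By Lemma 4.1 and (4.3),
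$$\frac1{J_m}\le\frac1{x^2}\Big\{\frac{\ell_0^2(1+1/q)^2}{4\pi^2}+o(1)\Big\}.$$
Let $m\to\infty$, and then let $q\to\infty$, $\gamma\uparrow1$ and $\ell_0\downarrow2c_*$. ∎

**Remark 4.1.** The converse concerns linear functionals with bounded variance, which is the setting of Levit's inequality (3.5). It says nothing new about his infinite-variance examples. The improving estimators are obtained from the minimax theorem and are not given in closed form. Whether the factor $\log^2n$ in Theorem 3.1 a) can be removed for all convex models is left open.
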